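# Deep Networks on Analytic Manifolds with Boundary: The Cost of Exact Dirichlet Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural solvers for partial differential equations often require the trial function to satisfy the boundary condition exactly. On closed $d$-dimensional manifolds, Zhou and Shi showed that constant-depth rectified power networks with $S$ parameters bounded by one approximate $W^k_p$ functions in $W^s_p$ at the rate $S^{-(k-s)/d}$. They left hard boundary constraints open. We determine when this rate survives if a $\mathrm{ReLU}^\ell$ network, $\ell\ge2$, must vanish on the boundary of a compact real-analytic manifold, for integers $s<k$ and $1<p<\infty$. The answer depends on the codimension $\kappa$ of the set of points at which no polynomial cuts out the boundary transversally. At sufficiently large constant depth, the rate is retained if $(s-1)p<\kappa$, and the worst-case error has exact order $(\log S)^{-(1-1/p)}$ if $(s-1)p=\kappa$. If $(s-1)p>\kappa$, the constrained networks are not dense. The logarithmic case occurs in $H^2$ on convex quartic domains arbitrarily close to a ball. There, accuracy $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-2}))$ bounded parameters at such a depth, even for the solution of $-\Delta f=1$. For planar domains with $\kappa=2$, we also find the sharp trade-off between depth and weight magnitude that restores the unconstrained $H^2$ rate.

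## 1 Introduction

Neural networks are now widely used as trial functions for partial differential equations (PDEs). The deep Ritz method [9] minimizes an energy, so its analysis requires approximation in $H^1$. Physics-informed neural networks (PINNs) [20] minimize a residual, so for second-order equations they require approximation in $H^2$. In either method the boundary condition can be penalized or imposed exactly. Under an exact Dirichlet condition, elliptic regularity makes the residual equivalent to the $H^2$ error.

Without boundary conditions, the approximation theory is well developed. Yarotsky [24] obtained quantitative rates for deep ReLU networks. Rates for derivatives followed in [11] and, for rectified power activations, in [3]. On manifolds, rates governed by the intrinsic dimension were proved in [6, 21].

Zhou and Shi [26] combined these directions. On a closed $d$-dimensional manifold, they approximate $W^k_p$ functions to accuracy $\varepsilon$ in $W^s_p$ by $\mathrm{ReLU}^{k-1}$ networks with constant depth, weights bounded by one, and $O(\varepsilon^{-d/(k-s)})$ parameters. They name hard boundary constraints as a direction for further work. This paper asks how far their theorem extends in that direction.

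Most work on hard constraints multiplies a network by a prescribed function vanishing on the boundary [16, 22]. This follows Kantorovich's method [14] and weighted splines [13]. Recent density results and $H^2$ error bounds for such products appear in [12, 23]. The multiplier is then supplied from outside, and its cost is not counted. For networks that themselves vanish on the boundary, the closest result we know is the density of ReLU networks in $W^{1,p}_0$, due to Dondl, Müller and Zeinhofer [8]. It gives no rate and does not reach second derivatives.

We classify the possible behaviors for real-analytic manifolds with real-analytic boundary. The classification is algebraic. Consider the following planar domains, with $a>0$ small. The last column is the best $H^2$ error for the solution of $-\Delta f=1$ with zero boundary values. It is taken over networks that vanish on the boundary and have large fixed depth and $S$ parameters bounded by one.

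| Domain | Best $H^2$ error |
|---|---|
| $x^2+y^2<1$ | $O(S^{-A})$ for any $A$, with depth depending on $A$ |
| $(x-a\sqrt{1+y^2})^2+y^2<1$ | $\asymp(\log S)^{-1/2}$ |
| $(x-ae^y)^2+y^2<1$ | $\asymp1$ |

All three domains are convex, and all have analytic boundary. The second boundary lies on a quartic whose other oval crosses it twice. At the crossings, every network satisfying the boundary condition has zero gradient. Points have zero $H^1$ capacity in the plane, so convergence is still possible. However, bounded weights prevent the network from reaching the exponentially small scales that fast convergence requires.

Forced vanishing of a gradient also underlies the Babuška plate paradox [2], where it is caused by corners. Here the boundary has no corners. That an analytic submanifold can contain singular points of its Zariski closure is classical [17], as are logarithmic capacity estimates [1]. Our contribution is to show that these singular points are the only obstruction for deep networks, and to determine their cost.

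Section 2 fixes the setting and Section 3 states the results. Section 4 verifies the examples, and Section 5 discusses their scope. The proofs are in Section 6, with notation and auxiliary network constructions in the Appendix.

## 2 Preliminaries

Let $M\subset\mathbb R^D$ be a compact $d$-dimensional manifold with nonempty boundary, $d\ge2$. We assume that $M$ lies in an embedded real-analytic $d$-dimensional submanifold $M'$ without boundary, and that $\partial M$ is a real-analytic submanifold. The symbol $\nabla$ denotes differentiation along $M$. Fix a smooth function $\rho$ on $M'$ that is positive in the interior of $M$ and satisfies $\rho=0$, $\nabla\rho\ne0$ on $\partial M$.

**Definition 1.** For a connected component $\Gamma$ of $\partial M$, let $I(\Gamma)$ be the ideal of polynomials on $\mathbb R^D$ that vanish on $\Gamma$. The *obstruction set* and its codimension are
$$
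\Sigma=\bigcup_\Gamma\{x\in\Gamma:\nabla P(x)=0\text{ for all }P\in I(\Gamma)\},\qquad \kappa=d-\dim\Sigma .
$$
We put $\kappa=\infty$ if $\Sigma$ is empty.

If $P_1,\dots,P_m$ generate $I(\Gamma)$, then $\Sigma\cap\Gamma$ is the zero set of the analytic function $\sum_j|\nabla P_j|^2$ on $\Gamma$. Its dimension is the largest dimension of a submanifold it contains. For a domain in $\mathbb R^d$, either $\Gamma$ lies on no algebraic hypersurface and $\Sigma\supset\Gamma$, or $\Sigma\cap\Gamma$ consists of the singular points of its Zariski closure that lie on $\Gamma$.

We use three facts from analytic geometry. Distance to the empty set is taken to be one.

**Proposition 1.** Let $X$ be a compact real-analytic manifold.

1. (Łojasiewicz; see [4].) If $F$ is analytic on $X$ with zero set $Z$, then $|F|\ge c\operatorname{dist}(\cdot,Z)^N$ for some $c>0$ and $N\ge1$.
2. (Frisch [10].) The ring of analytic functions on $X$ is Noetherian. Hence every decreasing sequence of zero sets of such functions stabilizes.
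3. (Kurdyka [15].) A compact semianalytic subset of $\mathbb R^d$ of dimension at most $e$ is contained in finitely many rotated graphs of Lipschitz maps $\mathbb R^e\to\mathbb R^{d-e}$.

### 2.1 Sobolev Functions on Manifolds with Boundary

The spaces $W^k_p=W^k_p(M)$ are defined by covariant derivatives, or equivalently by a finite atlas, and $H^k=W^k_2$. Throughout, $k\ge2$ and $0\le s<k$ are integers, and $1<p<\infty$. The target class is
$$
\mathcal U^k_p=\{f\in W^k_p:\ f|_{\partial M}=0,\ \|f\|_{W^k_p}\le1\}.
$$
No condition is imposed on normal derivatives. We have Hardy's inequality
$$
\|f/\rho\|_{W^{k-1}_p}\lesssim1,\qquad f\in\mathcal U^k_p. \tag{2.1}
$$
Indeed, in collar coordinates $(y,t)$ with $t=\rho$, we have $f/\rho=\int_0^1(\partial_tf)(y,\lambda t)\,d\lambda$. Differentiate, and use Minkowski's inequality with $\int_0^1\lambda^{-1/p}d\lambda<\infty$.

### 2.2 Mathematical Definition of Neural Networks

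Fix an integer $\ell\ge2$ and let $\sigma(t)=\max\{t,0\}^\ell$. The choice in [26] is $\ell=k-1$. A network of depth $L$ is a function
$$
g(x)=W_L\sigma_{v_L}W_{L-1}\cdots W_1\sigma_{v_1}W_0x,\qquad x\in\mathbb R^D,
$$
where $\sigma_v(y)=(\sigma(y_i-v_i))_i$. Its size is the number of nonzero weights and biases.

For $S\ge2$ and $B\ge1$, let $\mathcal F(Q,S,B)$ consist of the networks of depth at most $Q$ and size at most $S$ whose parameters are bounded by $B$ in absolute value. Define
$$
\mathcal F_0(Q,S,B)=\{g\in\mathcal F(Q,S,B):g|_{\partial M}=0\},
$$
$$
\mathcal E^k_{s,p}(Q,S,B)=\sup_{f\in\mathcal U^k_p}\ \inf_{g\in\mathcal F_0(Q,S,B)}\|f-g\|_{W^s_p}.
$$
The norm is infinite if $f-g\notin W^s_p$.

## 3 Main Results

**Upper bound.** The first theorem uses constant depth and weights bounded by one, as in [26].

**Theorem 1.** There is $Q_0=Q_0(M,k,p,\ell)$ such that the following hold for all $S\ge2$.

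1. If $(s-1)p<\kappa$, then $\mathcal E^k_{s,p}(Q_0,S,1)\lesssim S^{-(k-s)/d}$. For each target, one network achieves this for all such $s$ simultaneously.
2. If $(s-1)p=\kappa$, then $\mathcal E^k_{s,p}(Q_0,S,1)\lesssim(\log S)^{-(1-1/p)}$.

**Remark 1.** Since $\kappa\ge1$, the first part always covers $s=0$ and $s=1$. Thus the unconstrained $H^1$ rate is retained for every analytic boundary, algebraic or not.

In the plane, we can also track the depth and the weight bound.

**Theorem 2.** Let $d=D=2$, $\kappa=2$ and $k\ge3$. There is $Q_0=Q_0(M,k,\ell)$ such that, uniformly in $Q\ge Q_0$, $S\ge2$ and $B\ge1$,
$$
\mathcal E^k_{2,2}(Q,S,B)\lesssim S^{-(k-2)/2}+\bigl(\ell^Q\log(SB)\bigr)^{-1/2}.
$$

**Lower bound.** The matching obstruction applies to individual smooth targets.

**Theorem 3.** Let $f\in C^\infty(M)$ vanish on $\partial M$. Suppose that $\nabla f\ne0$ at some point of a $(d-\kappa)$-dimensional submanifold contained in $\Sigma$. There is $c>0$ such that, for all $Q,S,B$ and all $g\in\mathcal F_0(Q,S,B)$,
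$$
\|f-g\|_{W^s_p}\ge
\begin{cases}
c\,\bigl(\ell^Q\log(SB)\bigr)^{-(1-1/p)},&(s-1)p=\kappa,\\
c,&(s-1)p>\kappa.
\end{cases}
$$

Whenever $\Sigma$ is nonempty, a multiple of $\rho$ satisfies this hypothesis and belongs to $\mathcal U^k_p$. This gives the classification.

**Corollary 1.** For every sufficiently large fixed $Q$,
$$
\mathcal E^k_{s,p}(Q,S,1)\
\begin{cases}
\lesssim S^{-(k-s)/d},&(s-1)p<\kappa,\\
\asymp(\log S)^{-(1-1/p)},&(s-1)p=\kappa,\\
\asymp1,&(s-1)p>\kappa.
\end{cases}
$$
In $H^2$, the three cases are $\kappa\ge3$, $\kappa=2$ and $\kappa=1$.

**Corollary 2.** In the setting of Theorem 2, if $Q\ge Q_0$ and $\ell^Q\log(SB)\le S^{k-2}$, then
$$
\mathcal E^k_{2,2}(Q,S,B)\asymp\bigl(\ell^Q\log(SB)\bigr)^{-1/2}.
$$

**Remark 2.** In this planar setting, let $S$ be a large constant multiple of $\varepsilon^{-2/(k-2)}$, the size used in [26]. At fixed depth $Q\ge Q_0$, the least weight bound that gives accuracy $\varepsilon$ is $\exp(\Theta(\varepsilon^{-2}))$. With $B=1$, the least depth is
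$$
2\log_\ell(1/\varepsilon)-\log_\ell\log(1/\varepsilon)+O(1).
$$
Thus any two of constant depth, bounded weights and polynomial size can be achieved, but not all three.

## 4 Examples

If a polynomial vanishes on $\partial M$ and has nonzero gradient along $M$ there, then $\kappa=\infty$. This covers balls, spherical caps, and regions cut transversally from a torus by planes.

For $a>0$, consider the closure of
$$
\Omega_a=\Bigl\{(x,y)\in\mathbb R\times\mathbb R^{d-1}:\bigl(x-a\sqrt{1+|y|^2}\bigr)^2+|y|^2<1\Bigr\}.
$$
It is the image of the ball under an analytic diffeomorphism. It is convex for $a\le1$, since its upper graph $a\sqrt{1+|y|^2}+\sqrt{1-|y|^2}$ is then concave and its lower graph is convex.

**Proposition 2.** For $\Omega_a$ we have $\Sigma=\partial\Omega_a\cap\{x=0\}$. Consequently $\kappa=2$ for $0<a<1$, $\kappa=d$ for $a=1$, and $\kappa=\infty$ for $a>1$.

*Proof.* Put $F_\pm=(x\mp a\sqrt{1+|y|^2})^2+|y|^2-1$ and $\Gamma_\pm=\{F_\pm=0\}$. Then $\Gamma_+=\partial\Omega_a$, and $P=F_+F_-$ is a quartic polynomial. On $\Gamma_+$,
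$$
\nabla P=F_-\nabla F_+=4ax\sqrt{1+|y|^2}\,\nabla F_+ .
$$
Hence $\Sigma\subset\{x=0\}$.

None of $1+|y|^2$, $1-|y|^2$ and their product is a square in $\mathbb R(y)$. The field generated by their square roots therefore has an automorphism over $\mathbb R(y)$ that negates $\sqrt{1+|y|^2}$ and fixes $\sqrt{1-|y|^2}$. It follows that every polynomial vanishing on $\Gamma_+$ also vanishes on $\Gamma_-$.

The two hypersurfaces meet exactly where $x=0$ and $|y|^2=(1-a^2)/(1+a^2)$, and their germs there are distinct. By the implicit function theorem, a polynomial vanishing on both has zero gradient at these points. ∎

For the third domain of the introduction, a nonzero polynomial vanishing on the boundary would make $ae^y+\sqrt{1-y^2}$ algebraic. This is impossible, so $\kappa=1$.

Now let $0<a<1$, and let $f$ solve $-\Delta f=1$ in $\Omega_a$ with zero boundary values. Hopf's lemma gives $\nabla f\ne0$ on the boundary. Elliptic regularity gives $\|\Delta g+1\|_{L_2}\asymp\|g-f\|_{H^2}$ for $g\in\mathcal F_0$. For every sufficiently large fixed $Q$, Theorems 1 and 3 therefore determine the minimal PINN loss:
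$$
\inf_{g\in\mathcal F_0(Q,S,1)}\int_{\Omega_a}|\Delta g+1|^2\ \asymp\ \frac1{\log S}.
$$

## 5 Discussion

Smoothness and convexity do not decide whether the rate of [26] survives a hard constraint. Arbitrarily small analytic perturbations of a ball pass through all three cases of Corollary 1. Moreover, the bound on the weights, which costs nothing in the rate of [26], can change the required size from polynomial to exponential.

The lower bounds cover the product of a network with a polynomial level-set function, because that product is again a network. They do not cover non-polynomial multipliers or penalized boundary conditions. Indeed, if $\rho$ itself is available, the construction in Lemma 1 gives the unconstrained rate in every case.

We have not treated non-analytic boundaries, Neumann conditions, or $p\in\{1,\infty\}$. We also do not know whether the dependence on $Q$ and $B$ in Theorem 3 is sharp beyond the planar $H^2$ case.

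## 6 Proof of Main Results

### 6.1 Upper Bounds

**Proof sketch.** We first reduce the problem to approximating the single function $\rho$. Away from $\Sigma$, we write $\rho$ as a combination of polynomials in $I(\Gamma)$ and approximate only the coefficients, which preserves the boundary condition exactly. Near $\Sigma$ we cut $\rho$ off, and the cost of that cutoff determines the rate.

Throughout this subsection $S$ is large, since $g=0$ suffices for bounded $S$. A family of networks indexed by $S$ is *moderate* if it has depth $O(1)$, size $O(S)$ and parameters bounded by $S^{O(1)}$.

A family $\varphi=\varphi_S$ in $C^k(M)$ is *emulable* if $\|\varphi\|_{C^k}\le S^{O(1)}$ and, for every $A$, there are moderate networks $\tilde\varphi$ with $\|\varphi-\tilde\varphi\|_{C^k}\lesssim S^{-A}$. The constants may depend on $A$. Lemma 9 lists the operations that preserve emulability.

We write $\delta=\operatorname{dist}(\cdot,\Sigma)$. The function $\vartheta$ is a fixed $C^{k+1}$ network with $0\le\vartheta\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$; see Appendix B.1.

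#### 6.1.1 Reduction to the Defining Function

**Lemma 1.** Let $1\le s<k$ and $C_0=2k+d$, and let $h\ge S^{-1/d}$ be sufficiently small. For $f\in\mathcal U^k_p$ there are moderate networks $\theta,\tilde f,\tilde w$ with
$$
\|\tilde w\|_{W^{k-1}_p}\lesssim1,\qquad\|\tilde w\|_{L_\infty}\lesssim h^{-C_0},
$$
and with the following property. If $\hat\rho\in C^k(M)$ vanishes on $\partial M$, then so does $g=(1-\theta)\tilde f+\theta\hat\rho\tilde w$, and for $0\le j\le s$,
$$
\|f-g\|_{W^j_p}\lesssim h^{k-j}+h^{-C_0}\|\hat\rho-\rho\|_{W^{s-1}_p}+\|\tilde w\,\nabla^s(\hat\rho-\rho)\|_{L_p}. \tag{6.1}
$$

*Proof.* Put $w=f/\rho$. By (2.1) and Lemma 7, there are moderate networks with
$$
\|f-\tilde f\|_{W^j_p}\lesssim h^{k-j},\qquad\|w-\tilde w\|_{W^j_p}\lesssim h^{k-1-j}\qquad(0\le j<k),
$$
and $\|\tilde w\|_{C^k}\lesssim h^{-k-d}$.

Choose a moderate network $\tilde\rho$ with $\|\tilde\rho-\rho\|_{C^k}\le h$, and set $\theta=\vartheta(\tilde\rho/h)$. Then $\theta=1$ on $\partial M$ and $\theta$ is supported in $\{\rho\le3h\}$. Also $|\nabla^j\theta|\lesssim h^{-j}$ and $|\nabla^j(\theta\rho)|\lesssim h^{1-j}$. Apply Leibniz's rule to
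$$
g-f=(1-\theta)(\tilde f-f)+\theta\rho(\tilde w-w)+\theta\tilde w(\hat\rho-\rho).
$$
The first two terms contribute $O(h^{k-j})$. The third contributes the remaining terms of (6.1). ∎

#### 6.1.2 Exact Vanishing Away from the Obstruction Set

**Lemma 2.** Let $\chi$ be emulable and vanish on $\{\delta\le S^{-b}\}$ for some fixed $b>0$. For every $A$, there are moderate networks $\hat\rho$ that vanish on $\partial M$ and satisfy $\|\hat\rho-\rho\chi\|_{C^k}\lesssim S^{-A}$.

*Proof.* For each component $\Gamma$, choose generators $P_{\Gamma,j}$ of $I(\Gamma)$. Choose smooth functions $u_{\Gamma,j}$ on $M$ with $P_{\Gamma,j}=\rho u_{\Gamma,j}$ near $\Gamma$, and put $H_\Gamma=\sum_ju_{\Gamma,j}^2$. Let $\rho_\Gamma$ be smooth, equal to $\rho$ near $\Gamma$, and positive on $M\setminus\Gamma$.

On $\Gamma$, Proposition 1(1) gives
$$
H_\Gamma=|\nabla\rho|^{-2}\sum_j|\nabla P_{\Gamma,j}|^2\gtrsim\delta^N,
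$$
with a common $N\ge1$ for all components. Put $\tau=S^{-bN-1}$. A point with $\rho_\Gamma\le3\tau$ is within $O(\tau)$ of $\Gamma$. If also $\chi\ne0$ there, then $H_\Gamma\ge cS^{-bN}-C\tau\ge2\tau$.

The functions
$$
q_{\Gamma,j}=\frac{\chi u_{\Gamma,j}}{H_\Gamma+\vartheta(H_\Gamma/\tau)}
$$
are emulable, because the denominator is at least $\tau$. By the preceding estimate, $\sum_jP_{\Gamma,j}q_{\Gamma,j}=\rho\chi$ on $\{\rho_\Gamma\le3\tau\}$.

Take moderate networks with $\|\tilde\rho_\Gamma-\rho_\Gamma\|_{C^k}\le\tau$, and set $\theta_\Gamma=\vartheta(\tilde\rho_\Gamma/\tau)$. This function equals $1$ on $\Gamma$, is supported in $\{\rho_\Gamma\le3\tau\}$, and has $C^k$ norm $O(\tau^{-k})$. The supports for different components are disjoint. Define
$$
\hat\rho=\Bigl(1-\sum_\Gamma\theta_\Gamma\Bigr)\widetilde{\rho\chi}+\sum_\Gamma\theta_\Gamma\sum_jP_{\Gamma,j}\,\tilde q_{\Gamma,j}.
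$$
Networks compute polynomials exactly, so $\hat\rho$ is a moderate network vanishing on $\partial M$. Removing the tildes in this formula gives exactly $\rho\chi$. Sufficiently accurate emulations therefore give the stated error. ∎

#### 6.1.3 Cutoffs around the Obstruction Set

When $(s-1)p<\kappa$, the cutoff may have to be much thinner than any grid with $S$ cells. We build it from equations for the strata of $\Sigma$.

**Lemma 3.** Suppose that $1\le s<k$ and $(s-1)p<\kappa$. For every $A$ there are $b>0$ and an emulable $\chi$, vanishing on $\{\delta\le S^{-b}\}$, such that $\|\rho(1-\chi)\|_{W^s_p}\lesssim S^{-A}$.

*Proof.* If $\Sigma$ is empty, take $\chi=1$. Assume that it is not.

*Step 1: equations for the strata.* Let $Z\subset\Sigma$ be a nonempty zero set of an analytic function on $\partial M$. Let $I$ be the ideal of analytic functions vanishing on $Z$. We claim that some $\kappa-1$ elements of $I$ have independent differentials at some point of $Z$. The argument is Whitney's [7].

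Let $r$ be the largest number of such elements, attained by $G_1,\dots,G_r$ at $z$. The tangential projections $X_1,\dots,X_D$ of the coordinate vectors are analytic fields spanning the tangent spaces of $\partial M$. Choose $Y_1,\dots,Y_r$ among them with $\det(Y_aG_b)(z)\ne0$. Let $L_i\varphi$ be the determinant obtained by applying $Y_1,\dots,Y_r,X_i$ to $G_1,\dots,G_r,\varphi$.

Maximality of $r$ gives $L_iI\subset I$. Near $z$, the fields $L_i$ are tangent to the manifold $\{G=0\}$ and span its tangent spaces. Every element of $I$ thus vanishes to infinite order at $z$ along this manifold. By analyticity, the manifold lies in $Z$ near $z$. Hence $d-1-r\le d-\kappa$, which proves the claim.

Start with $Z_0=\Sigma$. Given nonempty $Z_i$, choose $G_{i,1},\dots,G_{i,\kappa-1}$ as in the claim. Let $J_i$ be the Gram determinant of their gradients on $\partial M$, with $J_i=1$ if $\kappa=1$. Then $Z_{i+1}=Z_i\cap\{J_i=0\}$ is a proper subset of $Z_i$. By Proposition 1(2), $Z_m=\emptyset$ for some $m$. Extend all these functions smoothly to $M$, constant along the fibers of a collar.

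*Step 2: one stratum.* For $0<\varepsilon\le\eta$, both negative powers of $S$, the function
$$
\psi_i=\vartheta(\rho/\varepsilon)\,\bigl(1-\vartheta(J_i/\eta)\bigr)\prod_a\vartheta(G_{i,a}/\varepsilon)
$$
is emulable, and $|\nabla^j(\rho\psi_i)|\lesssim\varepsilon^{1-j}$.

At a boundary point where $J_i\ge\eta$, complete the $G_{i,a}$ by $d-\kappa$ local coordinates to a map with Jacobian $\gtrsim\eta^{1/2}$. This map has bounded $C^2$ norm. It is therefore injective, with Jacobian $\gtrsim\eta^{1/2}$, on a ball of radius $c\eta^{1/2}$. Covering $\{J_i\ge\eta\}\cap\partial M$ by $O(\eta^{-(d-1)/2})$ such balls gives $\operatorname{vol}(\operatorname{supp}\psi_i)\lesssim\varepsilon^\kappa\eta^{-d/2}$. Thus
$$
\|\rho\psi_i\|^p_{W^s_p}\lesssim\varepsilon^{\kappa-(s-1)p}\eta^{-d/2}. \tag{6.2}
$$

*Step 3: downward induction.* Put $\chi_m=1$. Suppose that $\chi_{i+1}$ is emulable, vanishes within distance $S^{-b}$ of $Z_{i+1}$, and satisfies the required norm bound.

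Write $Z_i=\{F_i=0\}$ with $F_i\ge0$ analytic, and apply Proposition 1(1) to $F_i+J_i$. This gives a negative power $\eta$ of $S$ such that $J_i\ge3\eta$ at all points of $Z_i$ at distance at least $S^{-b}/2$ from $Z_{i+1}$. Around each such point, $\psi_i=1$ on a ball of radius $c\varepsilon$.

Hence $\chi_i=\chi_{i+1}(1-\psi_i)$ vanishes within some negative power of $S$ of $Z_i$. Moreover,
$$
\rho(1-\chi_i)=\rho(1-\chi_{i+1})+\chi_{i+1}\rho\psi_i .
$$
We have $\|\chi_{i+1}\|_{C^k}\le S^{O(1)}$, and the exponent of $\varepsilon$ in (6.2) is positive. Taking $\varepsilon$ to be a sufficiently high power of $1/S$ makes the last term $O(S^{-A})$ in $W^s_p$. The function $\chi=\chi_0$ proves the lemma. ∎

**Lemma 4.** If $sp>\kappa$, then for small $r>0$ and all $v\in W^s_p$,
$$
\int_{\{\delta\le r\}}|v|^p\lesssim r^\kappa\|v\|^p_{W^s_p}.
$$

*Proof.* Pass to finitely many analytic charts of $M'$, and in each extend $v$ boundedly to $W^s_p(\mathbb R^d)$. By Proposition 1(3), it suffices to treat an $O(r)$-neighborhood of a Lipschitz graph over $\mathbb R^{d-\kappa}$. This neighborhood meets each $\kappa$-dimensional fiber in a set of diameter $O(r)$. Apply the embedding $W^s_p(\mathbb R^\kappa)\subset L_\infty$ on each fiber and integrate. ∎

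**Proof of Theorem 1.** For the first part, let $s\ge1$ be the largest integer below $k$ with $(s-1)p<\kappa$. Lemmas 2 and 3 give moderate networks $\hat\rho$ vanishing on $\partial M$ with $\|\hat\rho-\rho\|_{W^s_p}\lesssim S^{-C_0-k}$. Lemma 1 with $h=S^{-1/d}$ gives the stated rate for all orders up to $s$.

For the second part, $s\ge2$ and $\kappa\ge p$. Put $n=\lfloor(\log_2S)/(4D)\rfloor$. By mollification, choose $\zeta_i\in C_c^\infty(\mathbb R^D)$ with values in $[0,1]$, equal to $1$ on $\{\delta\le2^{-i}\}$ and to $0$ on $\{\delta\ge2^{1-i}\}$, with derivatives of order $j$ bounded by $C_j2^{ij}$. Set
$$
\zeta=\frac1n\sum_{i=n+1}^{2n}\zeta_i .
$$
Since $2^{2n}\le S^{1/(2D)}$, Lemma 9 shows that $\zeta$ is emulable. Lemma 2, applied to $\chi=1-\zeta$, gives $\hat\rho-\rho=-\rho\zeta+O(S^{-A})$ in $C^k$, for any prescribed $A$.

The derivatives of the $\zeta_i$ are supported in essentially disjoint shells, and $\rho\lesssim\delta$. For $j\le s$ it follows that
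$$
|\nabla^j(\rho\zeta)|\lesssim\mathbf 1_{\{\delta\le2^{-n}\}}+n^{-1}\delta^{1-j}\,\mathbf 1_{\{2^{-2n}\le\delta\le2^{-n}\}} .
$$
Sum Lemma 4 over dyadic shells, using $(s-1)p=\kappa$. This gives
$$
\|v\nabla^s(\rho\zeta)\|_{L_p}\lesssim n^{-(1-1/p)}\|v\|_{W^s_p},\qquad\|\rho\zeta\|_{W^{s-1}_p}\lesssim2^{-n}.
$$
Now take $h=2^{-n/(2C_0)}$ in Lemma 1, with $A$ large. The error is
$$
O\bigl(h^{k-s}+2^{-n/2}+n^{-(1-1/p)}\bigr)=O\bigl((\log S)^{-(1-1/p)}\bigr).
$$

In both parts $g$ is moderate. Lemma 6 with $q=0$ and $B=1$ realizes the same function with constant depth, size $O(S)$ and parameters bounded by one. Replacing $S$ by a constant fraction of itself completes the proof. ∎

#### 6.1.4 Exponentially Small Scales in the Plane

**Proof of Theorem 2.** Let $q$ be an integer with $0\le q\le S$. Put
$$
T=\ell^q\log_2(SB),\quad A=C_0+k,\quad r=S^{-2A},\quad n=\bigl\lceil(4A+1)\min\{T,S^k\}\bigr\rceil,
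$$
so that $2^{1-n}\le r^2$. We construct a network $\hat\rho$ vanishing on $\partial M$, with depth $O(1)$, size $O(S)$ and parameters bounded by $2^{O(T)}$, such that
$$
\|\hat\rho-\rho\|_{H^1}\lesssim S^{-A},\qquad\|\hat\rho-\rho\|_{H^2}\lesssim S^{-A}+n^{-1/2}. \tag{6.3}
$$

*Step 1: a polynomial model.* The set $\Sigma$ is finite. After a rigid motion, a given point of $\Sigma$ is the origin, and the boundary nearby is $y=\phi(x)$ with $\phi(0)=\phi'(0)=0$. Put $t=x^2+y^2$.

Since $\Sigma$ is finite, some $P\in I(\Gamma)$ has $\partial_yP(x,\phi(x))\not\equiv0$. After multiplying $P$ by $x$ if necessary, this function vanishes to even order $2N\ge2$. Then
$$
b_0(x)=\frac{\partial_yP(x,\phi(x))}{(x^2+\phi(x)^2)^N}
$$
is analytic and nonzero at $0$. Scale $P$ so that $b_0(0)=\partial_y\rho(0)$.

Let $b$ and $\bar\phi$ be the Taylor polynomials of degree $8N$ of $b_0$ and $\phi$. Define the polynomials
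$$
z=y-\bar\phi(x),\qquad E=P-t^Nbz .
$$
By construction, $E=E_0(x)+E_1(x)z+E_2(x,z)z^2$ with $E_0,E_1=O(|x|^{8N+1})$. Near the origin, on the set $\mathcal H=\{|z|\le3t^{2N}\}$, we therefore have
$$
t\asymp x^2,\qquad|\nabla^jE|\lesssim t^{2N(2-j)}\quad(0\le j\le2). \tag{6.4}
$$

*Step 2: exact vanishing.* Take $R=R(t)$ and $\Lambda=\Lambda(t)$ from Lemma 8, with range $[2^{-3n},2^{3n}]$ and accuracy $O(S^{-A-k-1})$. Define the networks
$$
V=(tR)^Nbz+\vartheta(zR^{2N})R^NE,
$$
$$
\omega=\vartheta(t/r^2),\qquad\chi=\vartheta(\Lambda/n)\bigl(1-\vartheta(2^{3n}t)\bigr).
$$
For $t\le1$, the function $\chi$ vanishes when $t\le2^{-2n-1}$ and equals $1$ when $t\ge2^{1-n}$. It satisfies $|\nabla^j\chi|\lesssim n^{-1}t^{-j/2}$ for $j=1,2$. Thus $\omega\chi$ is supported in the annulus $\mathcal A=\{2^{-2n-1}\le t\le2r^2\}$.

On $\partial M\cap\mathcal A$ we have $|z|\lesssim|x|^{8N+1}$. Hence $\vartheta(zR^{2N})=1$ and $V=R^NP=0$ there. So $\omega\chi V$ vanishes on all of $\partial M$.

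*Step 3: the local error.* Write $[F]=\sum_{j=0}^2t^{(j-2)/2}|\nabla^jF|$. The function $bz-\rho$ and its gradient vanish at the origin, so $[bz-\rho]\lesssim1$. On $\mathcal A$, Lemma 8 gives
$$
[((tR)^N-1)bz]\lesssim S^{-A-k-1}t^{-1/2}.
$$
Also on $\mathcal A$, the factor $\vartheta(zR^{2N})$ is supported in $\mathcal H$, and its derivatives of order $j\le2$ are $O(t^{-2Nj})$. With (6.4), this gives
$$
[\vartheta(zR^{2N})R^NE]\lesssim t^{-N}\mathbf 1_{\mathcal H}.
$$
Multiplication by $\omega\chi$ preserves these bounds. Since $\int_{\mathcal A}t^{-1}\lesssim n$ and $\int_{\mathcal A\cap\mathcal H}t^{-2N}\lesssim r$, we obtain
$$
\|\omega\chi(V-\rho)\|_{H^2}\lesssim r+S^{-A-k-1}n^{1/2}+r^{1/2}\lesssim S^{-A}.
$$
The bounds on $\chi$, together with $\rho\lesssim t^{1/2}$, give
$$
\|\omega(1-\chi)\rho\|_{H^1}\lesssim r,\qquad\|\omega(1-\chi)\rho\|_{H^2}\lesssim r+n^{-1/2}.
$$

*Step 4: assembly.* Carry out this construction at each point of $\Sigma$. Use Lemma 2 to approximate $\rho(1-\sum\omega)$, and add $\sum\omega\chi V$. The resulting network $\hat\rho$ satisfies (6.3).

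Apply Lemma 1 with $h=S^{-1/2}$. In the plane, $\|\tilde w\|_{L_\infty}\lesssim\|\tilde w\|_{H^2}\lesssim1$, so
$$
\|f-g\|_{H^2}\lesssim S^{-(k-2)/2}+T^{-1/2}.
$$
By Lemma 6, $g\in\mathcal F_0(q+Q_0,CS,B)$ for a constant $Q_0$. Take $q=\min\{Q-Q_0,S\}$. If $q=S$, the term $T^{-1/2}$ is absorbed by the first term. Otherwise $T\asymp\ell^Q\log(SB)$. Finally, rescale $S$ by a constant. ∎

### 6.2 Lower Bounds

**Lemma 5.** If a network $g$ vanishes on $\partial M$, then $\nabla g=0$ on $\Sigma$.

*Proof.* An activation pattern $\alpha$ assigns a sign to each neuron. Let $K_\alpha\subset\mathbb R^D$ be the closed set on which every pre-activation weakly has its assigned sign. Let $P_\alpha$ be the polynomial obtained by replacing each activation by $t^\ell$ or $0$ accordingly. Since $\ell\ge2$, induction over the layers shows that $g$ and $P_\alpha$ have the same value and the same ambient gradient on $K_\alpha$.

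Let $x\in\Sigma\cap\Gamma$. Finitely many closed sets $K_\alpha\cap\Gamma$ cover $\Gamma$, so the union of their relative interiors is dense. Hence, for some $\alpha$, the point $x$ lies in the closure of the relative interior of $K_\alpha\cap\Gamma$.

The polynomial $P_\alpha$ vanishes on that interior. Since $\Gamma$ is connected and analytic, $P_\alpha\in I(\Gamma)$. As $x\in K_\alpha$, we conclude that $\nabla g(x)=\nabla P_\alpha(x)=0$. ∎

**Proof of Theorem 3.** We may assume $g\in W^s_p$. Near the given point, choose coordinates
$$
(y,z)\in(-1,1)^{d-\kappa}\times U,\qquad U=(-1,1)^{\kappa-1}\times[0,1),
$$
in which $\partial M=\{z_\kappa=0\}$ and $\Sigma\supset\{z=0\}$. Put $v=\partial_{z_\kappa}(f-g)$, a continuous function. The tangential derivatives of $f$ vanish on $\partial M$. By Lemma 5, a sufficiently small chart therefore gives
$$
|v(y,0)|\ge2c_0\quad\text{for all }y,
$$
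with $c_0>0$ independent of $g$.

If $(s-1)p>\kappa$, Sobolev embedding gives $\|v(y,\cdot)\|_{W^{s-1}_p(U)}\gtrsim1$ for almost every $y$. Integration in $y$ proves the second bound.

Suppose that $(s-1)p=\kappa$. On a fixed ball containing $M$, let $N_j\ge1$ bound all neurons of layer $j$ and their weak partial derivatives up to order two. The parameters entering any neuron have absolute sum at most $SB$. By the chain rule we may take
$$
N_0=O(1),\qquad N_{j+1}=\ell^2(SBN_j)^\ell .
$$
With $T=\ell^Q\log(SB)$, the Lipschitz constant of $v$ is therefore at most $e^{CT}$. It follows that $|v(y,z)|\ge c_0$ for $|z|\le\varepsilon:=e^{-C'T}$.

The critical Sobolev inequality [18], combined with extension from $U$, states that
$$
\|u\|_{L_q(U)}\le Cq^{1-1/p}\|u\|_{W^{\kappa/p}_p(U)}\qquad(p\le q<\infty),
$$
with $C$ independent of $q$. Take $q=\max\{p,\log(1/\varepsilon)\}$. Then $\|v(y,\cdot)\|_{L_q(U)}\gtrsim\varepsilon^{\kappa/q}\gtrsim1$, so
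$$
\|v(y,\cdot)\|_{W^{s-1}_p(U)}\gtrsim T^{-(1-1/p)}.
$$
Integration in $y$ proves the first bound. ∎

## Appendix

## A Notations

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both inequalities hold. Constants may depend on $M,\rho,k,s,p,\ell$ and on exponents fixed in an argument. In Theorem 3 they also depend on $f$. They never depend on $S$ or $B$, and they depend on $Q$ only where the depth is declared fixed.

## B Auxiliary Lemmas and Proofs

### B.1 Exact Operations and Weight Reduction

The $\ell$-th powers of affine functions span the polynomials of degree at most $\ell$, and $t^\ell=\sigma(t)+(-1)^\ell\sigma(-t)$. Hence, for some $\gamma\in(0,1]$, the functions $\gamma t$ and $\gamma tt'$ are computed by one hidden layer of fixed size with parameters bounded by one; compare [26].

After inserting identity layers, sums, products and compositions of bounded-depth networks have bounded depth and size proportional to the total size of their parts. Their parameter bounds grow at most polynomially. In particular, every polynomial is a network.

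Composing $\sigma$ with itself gives $t_+^{\ell^j}$. Fix $j$ with $\ell^j\ge k+2$. The cardinal B-spline $\beta$ of this degree is a linear combination of translates of $t_+^{\ell^j}$, so it is a $C^{k+1}$ network. A finite sum of translates of a dilate of $\beta$ gives $\vartheta$.

**Lemma 6.** Let $0\le q\le S$ be an integer, and put $T=\ell^q\log_2(SB)$. A network of depth $O(1)$ and size $O(S)$, with parameters bounded by $2^{O(T)}$, computes a function in $\mathcal F(q+O(1),O(S),B)$.

*Proof.* Let $g$ be the function, $L$ the depth and $K\ge1$ the parameter bound. Put $c_0=1$ and $c_{j+1}=(c_j/K)^\ell$. Divide all weights by $K$, and multiply the biases of layer $j+1$ by $c_j/K$. By homogeneity, layer $j$ is multiplied by $c_j$. The new network has parameters bounded by one and computes $\lambda g$, where $\lambda=c_L/K\ge2^{-CT}$.

In parallel, sum $S$ constant neurons with weight $B$ and apply $\sigma$ repeatedly. Layer $j\ge2$ then holds $(SB)^{\ell^{j-1}}$. Carry $\lambda g$ to layer $j=q+j_0\ge L$ using the layers that compute $\gamma t$, and multiply the two values.

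The output is $\mu g$, with
$$
\log_2\mu\ge(\ell^{j_0-1}-C)T-(q+j_0+1)\log_2(1/\gamma).
$$
Since $T\ge q+1$, a sufficiently large constant $j_0$ gives $\mu\ge1$. Divide the output weights by $\mu$. ∎

### B.2 Approximation without Constraints

The next lemma is the usual localized Taylor construction; compare [6, 11, 26].

**Lemma 7.** Let $m\ge1$ and $\|v\|_{W^m_p(M)}\lesssim1$. For small $h$, there is a network $\tilde v$ of depth $O(1)$ and size $O(h^{-d})$, with parameters bounded by $h^{-O(1)}$, such that
$$
\|v-\tilde v\|_{W^j_p}\lesssim h^{m-j}\quad(0\le j\le\min\{m,k\}),\qquad\|\tilde v\|_{C^k}\lesssim h^{-k-d}.
$$
Likewise, let $m\ge k$, and let $\Psi\in C^m(\mathbb R^e)$ be supported in a fixed ball. A network of depth $O(1)$ and size $O(h^{-e})$ approximates it in $C^k(\mathbb R^e)$ with error $O(h^{m-k}\|\Psi\|_{C^m})$. Its parameters are polynomially bounded in $1/h$ and $\|\Psi\|_{C^m}$.

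*Proof.* Extend $v$ boundedly to a neighborhood of $M$ in $M'$. The functions $\beta_\nu(x)=\prod_i\beta(x_i/h-\nu_i)$, $\nu\in\mathbb Z^D$, form a partition of unity. Only $O(h^{-d})$ of their supports meet $M$.

For each such $\nu$, let $\pi_\nu$ be the orthogonal projection onto the tangent plane at a point of $M\cap\operatorname{supp}\beta_\nu$. It maps a patch $U_\nu\subset M'$ containing that set diffeomorphically onto a ball of radius $Ch$. These charts have uniform derivative bounds, and the patches have bounded overlap.

Let $\Pi_\nu$ be the averaged Taylor polynomial of degree $m-1$ in this chart. Its coefficients are $O(h^{-d})$. The Bramble–Hilbert lemma [5, Lemma 4.3.8] gives
$$
\|v-\Pi_\nu\circ\pi_\nu\|_{W^j_p(U_\nu)}\lesssim h^{m-j}\|v\|_{W^m_p(U_\nu)}.
$$
Set $\tilde v=\sum_\nu\beta_\nu\cdot(\Pi_\nu\circ\pi_\nu)$. Each summand is a network of fixed size. Leibniz's rule and bounded overlap give both estimates. For $\Psi$, use ordinary Taylor polynomials on $\mathbb R^e$. ∎

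### B.3 Reciprocals and Logarithms

We combine range reduction, familiar from the evaluation of elementary functions [19], with interlaced partitions as in [25].

**Lemma 8.** Fix $A\ge1$, and let $1\le n\le S^A$. There are $C^{k+1}$ networks $R,\Lambda$ of depth $O(1)$ and size $O(S)$, with parameters bounded by $(2^nS)^{O(1)}$, such that
$$
|(t\partial_t)^j(tR(t)-1)|+|(t\partial_t)^j(\Lambda(t)-\log_2t)|\lesssim S^{-A}
$$
for $2^{-n}\le t\le2^n$ and $0\le j\le k$.

*Proof.* For $n\le13$, use Lemma 7 with $h\asymp1/S$ and $m$ large. Otherwise put $w=\lceil n/S\rceil+4$, and suppose that $R',\Lambda'$ have been constructed with $w+1$ in place of $n$. For integers $|i|\le n/w+2$, define
$$
\omega_i(t)=\vartheta(2^{-(i+1)w}t)-\vartheta(2^{-iw}t),\qquad
\omega_i^*(t)=\vartheta(2^{-(i+1)w-1}t)-\vartheta(2^{1-iw}t).
$$
There are $O(S)$ such indices, and the $\omega_i$ sum to one on $[2^{-n},2^n]$. On $t>0$, the function $\omega_i$ is supported in $[2^{iw},2^{(i+1)w+1}]$, where $\omega_i^*=1$. The $\omega_i^*$ with indices of equal parity have disjoint supports.

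For $e\in\{0,1\}$, sum over $i\equiv e\pmod2$ to define
$$
\Omega_e=\sum\omega_i,\qquad c_e=\sum2^{-iw}\omega_i^*,\qquad m_e=\sum iw\,\omega_i^* .
$$
Set
$$
R=\sum_e\Omega_e\,c_e\,R'(c_et),\qquad\Lambda=\sum_e\Omega_e\bigl(m_e+\Lambda'(c_et)\bigr).
$$
Each new error equals $\sum_i\omega_i(t)$ times the corresponding old error at $2^{-iw}t\in[1,2^{w+1}]$. Since $|(t\partial_t)^j\omega_i|\lesssim1$, the error bound grows by a constant factor.

This step uses two copies of the old networks, $O(S)$ further parameters and $O(1)$ further layers. It replaces $n$ by at most $n/S+6$, so $\lceil A\rceil$ steps reach the base case. ∎

**Lemma 9.** The following families are emulable.

1. Fixed smooth functions on $M$. More generally, restrictions of smooth families $\zeta$ supported in a fixed ball of $\mathbb R^D$ with $\|\zeta\|_{C^m}\le C_mS^{m/(2D)}$ for all $m$.
2. Sums and products of two emulable families, their multiples by scalars bounded by $S^{O(1)}$, and their compositions with $\vartheta$.
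3. The reciprocal of an emulable family bounded below by a fixed negative power of $S$.

*Proof.* For the first statement, apply Lemma 7 in $\mathbb R^D$ with $h=S^{-1/D}$. The error is $O(S^{k/D-m/(2D)})$, and $m$ is arbitrary.

The operations in the second statement are computed exactly by networks. By the product and chain rules, they magnify $C^k$ errors by at most a fixed power of $S$.

For the third statement, compose a sufficiently accurate emulation with the network $R$ of Lemma 8, taking $n$ to be a large constant multiple of $\log S$. The chain rule again loses only a fixed power of $S$. ∎
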